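\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\ce}{{\between}}
\newcommand{\cat}{{}^\smallfrown}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\ZF}{\mathsf{ZF}}
\newcommand{\Rob}{\mathsf{Q}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\Cn}{Cn}

\begin{document}

\title{Reaching a Theory by Trial and Error:\\
Contradiction, Counterexample, and Chance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reaching a Theory by Trial and Error}
\institute{}
\maketitle

\begin{abstract}
A dialectical system models an agent who examines all sentences in a fixed order and revises its beliefs only when a background theory $S$ refutes them. A contradiction makes it discard a sentence, and a counterexample makes it replace one. We ask which theories such an agent can end up believing.

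Let $S\subseteq U$ be consistent computably enumerable theories, where $U$ contains Peano Arithmetic and proves local reflection for $S$. Examples are Peano Arithmetic over pure logic and, if $\ZF$ is consistent, the arithmetic of $\ZF$ over Peano Arithmetic. We prove that no computable system over $S$ converges to a belief set containing $U$. An agent with a computable order and replacement rule and only one kind of refutation fails however the refutations are timed. With both kinds, some computable order and replacement rule succeed with probability $1-\varepsilon$, provided that a fair coin decides at each stage whether new contradictions are reported at once or one stage late.

We also measure the difficulty of the task. An oracle computes a successful system using only contradictions if and only if it computes a diagonally noncomputable function. A computably enumerable oracle computes a successful system using counterexamples if and only if it has promptly simple degree.
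\end{abstract}

\section{Introduction}

The AGM theory of belief change \cite{AGM} assumes that an agent can tell whether a set of sentences is consistent. In a rich language no computable agent can. \emph{Dialectical systems}, introduced by Magari \cite{Magari} as a model of mathematical practice, do without this assumption. The agent accepts sentences provisionally, in an order that expresses their entrenchment, and backtracks when a refutation turns up.

There are three standard variants. A d-dialectical system responds to \emph{contradictions} by discarding a sentence. A p-dialectical system responds to \emph{counterexamples} by replacing a sentence with another. A q-dialectical system does both. Andrews and San Mauro \cite{AS} completed the comparison of the three by showing that some q-dialectical limiting belief set is not p-dialectical. Their set, and the consequence operator behind it, are built for this purpose by a priority argument.

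In this paper we keep the logic fixed and ask what trial and error can achieve in it. The agent considers all first-order sentences, and its refutations are proofs in a background theory $S$. If it converges, it converges to a completion of $S$. We say that it \emph{reaches} a theory $U$ if this completion contains $U$. A consistent finite extension of $S$ is easy to reach: put the new axioms first. The theories that mathematicians have adopted, such as Peano Arithmetic ($\PA$) and $\ZF$, are not finitely axiomatizable. Can an agent whose refutations come from logic alone reach $\PA$? Can one whose refutations come from $\PA$ reach the arithmetical consequences of $\ZF$? The designer of the agent may know $U$ and may choose the entrenchment order and the replacement rule accordingly.

We answer these questions for all consistent computably enumerable (c.e.) theories $S\subseteq U$ such that $U$ contains $\PA$ and proves local reflection for $S$. Theorem~\ref{thm:main} says first that no computable system of any of the three kinds reaches $U$. It then shows that a very small amount of chance removes this limit, for q-dialectical systems only. Keep the order and the replacement rule computable, and let a coin decide at each stage whether new contradictions are reported one stage late. Then a suitable q-dialectical agent reaches $U$ with probability as close to $1$ as we like. For d- and p-dialectical agents with a computable order and replacement rule, no timing at all is of any help.

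Theorem~\ref{thm:oracle} determines, for the same pairs of theories, how much noncomputable information the task needs when the whole system may use an oracle. With contradictions alone, it needs exactly a diagonally noncomputable function. Among c.e.\ oracles, only the Turing complete ones provide this. With counterexamples, the c.e.\ oracles that suffice are exactly those of promptly simple degree, and some of these are low.

Section~\ref{sec:background} gives the definitions, and Section~\ref{sec:app} relates the problem to belief change. Sections~\ref{sec:main} and~\ref{sec:oracle} prove the two theorems, and Section~\ref{sec:discussion} discusses them.

\section{Background}\label{sec:background}

We write $\varphi_e$ for the $e$th partial computable function and $W_e$ for the $e$th c.e.\ set. Finite objects are identified with their codes. An inequality $y\neq\varphi_e(x)$ counts as true when $\varphi_e(x)$ diverges. We use the recursion theorem with parameters freely; see \cite{Soare}. For strings, $|\sigma|$ is length, $\sigma\cat\tau$ is concatenation, and $\tau\preceq\sigma$ means that $\tau$ is a prefix of $\sigma$.

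\subsection{Theories and reflection}

Fix a computable first-order language and a translation of the language of arithmetic into it, such as the identity or the usual translation into set theory. Arithmetical sentences are always read through this translation. Let $\Rob$ be a sentence saying that the translation defines a model of Robinson's arithmetic. A \emph{theory} is a deductively closed set of sentences. A sentence or set of sentences is \emph{$T$-consistent} if it is consistent with the theory $T$.

\emph{Throughout the paper, $S\subseteq U$ are c.e.\ theories, and $U$ is consistent and contains $\Rob$ and $\PA$.} The theory $S$ may be pure logic. Let $\neg\Con_S(x)$ be the usual $\Sigma_1$ formula saying that $S$ refutes $x$.

\begin{definition}
$U$ \emph{reflects on} $S$ if $U\vdash\theta\to\Con_S(\theta)$ for every sentence $\theta$.
\end{definition}

This is the local reflection principle for $S$. The following examples are classical (see \cite{KL}); in the last two we assume that $\ZF$ is consistent.
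\begin{itemize}
\item $\PA$ reflects on each of its finitely axiomatized subtheories, including pure logic.
\item $\ZF$ reflects on each of its finitely axiomatized subtheories.
\item The set of arithmetical consequences of $\ZF$ reflects on $\PA$.
\end{itemize}

We need sentences whose provability we can control, as in Kripke's construction of flexible predicates \cite{Kripke}.

\begin{lemma}\label{lem:control}
From $e,x,k$ one can compute a sentence $[\varphi_e(x)=k]$ such that:
\begin{enumerate}
\item[(a)] $[\varphi_e(x)=k]$ and $[\varphi_e(x)=k']$ are logically incompatible when $k\ne k'$;
\item[(b)] if $\varphi_e(x)=k$, then $\Rob\vdash[\varphi_e(x)=k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any two disjoint c.e.\ relations are separated by a formula in Robinson's arithmetic. So there is a formula $\rho$ such that, whenever $\varphi_e(x)$ converges, $\Rob$ proves $\rho(e,x,k)$ if $\varphi_e(x)=k$ and refutes it otherwise. Take $\rho(e,x,k)\wedge\bigwedge_{j<k}\neg\rho(e,x,j)$. \qed
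\end{proof}

\subsection{Dialectical systems over a theory}

We use the presentation of \cite{AS}, with sentences as the arguments. The one difference is that we do not build computability into the definition. The symbol $\bot$ signals a contradiction and $\ce$ signals a counterexample.

An \emph{approximated consequence operator} $H$ assigns to each $s\in\nat$ and each finite set $F$ of sentences a finite set $H(s,F)\supseteq F$, consisting of sentences and possibly $\bot$ and $\ce$. It is monotone in $s$ and in $F$. Its limit
\[H^\infty(Y)=\bigcup\{H(s,F): s\in\nat,\ F\subseteq Y\text{ finite}\}\]
must satisfy $H^\infty(H^\infty(Y)\smallsetminus\{\bot,\ce\})=H^\infty(Y)$. We write $t(F)$ for the least $s$ such that $H(s,F)$ contains $\bot$ or $\ce$, with $t(F)=\infty$ if there is none.

\begin{definition}
A \emph{q-dialectical system over $S$} is a triple $\Gamma=(\A,H,r)$, where
\begin{itemize}
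\item $\A=(a_n)_{n\in\nat}$ lists all sentences without repetition;
\item $H$ is an approximated consequence operator such that $t(F)<\infty$ exactly when $F$ is $S$-inconsistent;
\item $r$ is an acyclic function from sentences to sentences.
\end{itemize}
It is \emph{d-dialectical} if $H$ never produces $\ce$, and \emph{p-dialectical} if $H$ never produces $\bot$. It is \emph{$X$-computable} if $\A$, $H$ and $r$ are.
\end{definition}

A belief state is a string $\sigma$ whose entries are sentences or the blank $\ast$. The set of sentences in it is $\ran(\sigma)$.

\begin{definition}
The \emph{run} $(\sigma_s)_{s\in\nat}$ of $\Gamma$ starts with the empty string.
\begin{itemize}
\item If $t(\ran(\sigma_s))>s$, then $\sigma_{s+1}=\sigma_s\cat a_{|\sigma_s|}$.
\item Otherwise, let $\tau\cat a$ be the shortest prefix of $\sigma_s$ with $t(\ran(\tau\cat a))\le s$. If $\bot\in H(s,\ran(\tau\cat a))$, then $a$ is \emph{excised}: $\sigma_{s+1}=\tau\cat\ast$. If not, then $a$ is \emph{replaced}: $\sigma_{s+1}=\tau\cat r(a)$.
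\end{itemize}
\end{definition}

The operators that we construct come from an ordinary proof search. A \emph{clock for $S$} is a function $t$ from finite sets of sentences to $\nat\cup\{\infty\}$ such that $t(F)\le s$ is a decidable relation, $t(G)\le t(F)$ whenever $F\subseteq G$, and $t(F)<\infty$ exactly when $F$ is $S$-inconsistent. Fix any clock $t$. Fix also finite sets $\Cn_s(F)\supseteq F$, computable and monotone in $s$ and $F$, whose union over $s$ is the set of consequences of $S\cup F$.

\begin{definition}
Each of the following operators maps $(s,F)$ to $\Cn_s(F)$ together with some signals.
\begin{itemize}
\item $H^\bot$ adds $\bot$ when $t(F)\le s$.
\item $H^\ce$ adds $\ce$ when $t(F)\le s$.
\item For $c\in2^\nat$, the operator $H_c$ adds $\ce$ when $t(F)\le s$. It adds $\bot$ when $t(F)<s$, and also when $t(F)=s$ and $c(s)=0$.
\end{itemize}
\end{definition}

All the $H_c$ have the same limit: classical consequence over $S$, with both signals on every inconsistent set. The bit $c(s)$ only decides whether the contradictions found at stage $s$ are reported at stage $s$ or at stage $s+1$.

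\subsection{Limiting belief sets}

\begin{definition}
$\Gamma$ is \emph{loopless} if every position of the run eventually holds a constant entry, which may be $\ast$. Its \emph{limiting belief set} $B_\Gamma$ consists of the sentences that eventually stay at some position. We say that $\Gamma$ \emph{reaches} $U$ if it is loopless and $U\subseteq B_\Gamma$.
\end{definition}

The next lemma collects basic facts; compare \cite[Section 1]{AAPSS}.

\begin{lemma}\label{lem:basic}
Let $\Gamma$ be a q-dialectical system over $S$, and let $\tau$ be a string whose range is $S$-consistent.
\begin{enumerate}
\item[(a)] If $\tau\preceq\sigma_s$, then $\tau\preceq\sigma_{s'}$ for all $s'\ge s$.
\item[(b)] If $s$ is least with $\tau\preceq\sigma_s$, then $\sigma_{s+1}=\tau\cat a_{|\tau|}$.
\item[(c)] If $\tau\cat a\preceq\sigma_s$ for a sentence $a$, then this entry stays until stage $\max\{s,t(\ran(\tau\cat a))\}$. It is excised or replaced at that stage, if that stage is finite.
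\item[(d)] If $\Gamma$ is loopless, then $B_\Gamma$ is a complete consistent extension of $S$.
\item[(e)] Among d-dialectical systems, and among p-dialectical systems, looplessness and the limit of the run depend only on $S$, $\A$ and $r$. Every d-dialectical system is loopless.
\end{enumerate}
\end{lemma}

\begin{proof}
A revision is made only at the last entry of the shortest refuted prefix, and no prefix of $\tau$ is ever refuted. This gives (a) and (c). For $s>0$, deleting the last entry of $\sigma_s$ leaves a prefix of $\sigma_{s-1}$. So in (b) we have $\sigma_s=\tau$, and the claim follows.

For (d), every prefix of the limit has $S$-consistent range, since otherwise one of its entries would change at a late stage. By (b) and (c), either $a_n\in B_\Gamma$ or $a_n$ is $S$-inconsistent with the first $n$ entries of the limit. So $B_\Gamma$ is a maximal $S$-consistent set.

For (e), suppose that the first $n$ positions have settled on $\tau$. In a d-dialectical system, the next position settles on $a_n$ if $\ran(\tau)\cup\{a_n\}$ is $S$-consistent, and on $\ast$ otherwise. In a p-dialectical system, it settles on the first of $a_n,r(a_n),r^2(a_n),\dots$ that is $S$-consistent with $\ran(\tau)$, and it never settles if there is none. \qed
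\end{proof}

By (d), a loopless system reaches $U$ if and only if every finite subset of $B_\Gamma$ is $U$-consistent. Nothing is lost by requiring looplessness. A system with a loop has a finite limiting belief set, and by G\"odel's second incompleteness theorem no consistent finite extension of $S$ contains a theory $U$ that reflects on $S$.

\subsection{Related Work}

The q-dialectical systems were introduced in \cite{APSSS} and the p-dialectical systems in \cite{AAPSS}. For computable systems with arbitrary consequence operators, the three kinds are now separated.

\begin{theorem}[\cite{AAPSS,AS}]
Some p-dialectical limiting belief set is not d-dialectical, and some q-dialectical limiting belief set is not p-dialectical.
\end{theorem}

Completions of first-order theories are studied in \cite{AAPSS}, in a formulation where the counterexample is itself an argument. There the theory being completed is built into the consequence operator, and the systems are compared by the complexity of the completions they produce. The same paper shows that the limit of a p-dialectical system does not depend on the approximation, and it records that the limit of a q-dialectical system can. Our main construction exploits this dependence.

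Jeroslow \cite{Jeroslow} showed that a consistent, deductively closed, convergent trial-and-error extension of $\PA$ omits some true $\Pi_1$ sentence. The target there is not c.e., whereas ours is. Our negative argument adapts the liar sentence for a definable completion used in Kreisel's model-theoretic proof of the second incompleteness theorem; see \cite[Section 6]{Smorynski}.

Random completions appear in Demski's logical prior \cite{Demski}. The variant in \cite{GFDS} accepts or rejects a whole c.e.\ set of sentences in one step, which in our terms enlarges the background theory. Bienvenu et al.\ \cite{BRSTV} showed that random axioms do not help to prove a given sentence. Our results concern which consistent set of sentences an agent can keep, and there chance does help.

\section{Reaching a Theory in Belief Change}\label{sec:app}

The problem arises in both of the applications proposed in \cite[Section 3]{AS}.

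\subsection{Repairing a knowledge base}

Regard the set of all sentences as an inconsistent knowledge base, with $S$ as its logic. Its maximal repairs are the completions of $S$. Suppose that we wish to protect a consistent part $U$. If $U$ is finitely axiomatized, we entrench its axioms above everything else. Otherwise each sentence outside $U$ comes before almost all the axioms of $U$, and it may be accepted for good before the axioms that conflict with it are examined. To reach $U$ is to avoid this at every position.

\subsection{Revision by a stream of beliefs}

In \cite{AS}, a computable stream $(b_i)$ of new beliefs is handled by adding it to the consequence operator. The $b_i$ are then available as premises of refutations. Could the stream be absorbed into the entrenchment order and the replacement rule instead? For an agent who considers all sentences, this is the question of reaching the theory generated by $S$ and the $b_i$. The next theorem shows that a computable agent cannot do so even when $S$ is pure logic and the stream consists of the axioms of $\PA$.

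\section{The Main Theorem}\label{sec:main}

Probabilities refer to the fair-coin measure on $2^\nat$.

\begin{theorem}\label{thm:main}
Let $S\subseteq U$ be c.e.\ theories such that $U$ is consistent, contains $\Rob$ and $\PA$, and reflects on $S$.
\begin{enumerate}
\item No computable q-dialectical system over $S$ reaches $U$.
\item No d- or p-dialectical system $(\A,H,r)$ over $S$ with computable $\A$ and $r$ reaches $U$, whether or not $H$ is computable.
\item For every clock for $S$ and every rational $\varepsilon>0$, there are computable $\A$ and $r$ such that the q-dialectical system $(\A,H_c,r)$ reaches $U$ with probability at least $1-\varepsilon$ over $c$.
\end{enumerate}
\end{theorem}

\subsection*{The obstruction: proof of parts 1 and 2.}

Say that a set of sentences \emph{settles} $\lambda$ if it contains $\lambda$ or $\neg\lambda$.

\begin{lemma}\label{lem:liar}
Suppose that $U$ reflects on $S$. There is a computable sequence of sentences $(\lambda_e)$ with the following property. If $\varphi_e(0),\dots,\varphi_e(j)$ are finite sets of sentences $F_0,\dots,F_j$, each $F_i$ with $i<j$ is $S$-inconsistent, and $F_j$ settles $\lambda_e$, then $F_j$ is $U$-inconsistent.
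\end{lemma}

\begin{proof}
By the diagonal lemma, applied uniformly in $e$, choose $\lambda_e$ so that $U$ proves it equivalent to the following statement:
\begin{quote}
there is $n$ such that $\varphi_e(0),\dots,\varphi_e(n)$ converge to finite sets of sentences, $\neg\Con_S(\bigwedge\varphi_e(i))$ holds for all $i<n$, $\Con_S(\bigwedge\varphi_e(n))$ holds, and $\lambda_e\notin\varphi_e(n)$.
\end{quote}
Suppose that $M$ is a model of $U\cup F_j$. True $\Sigma_1$ sentences hold in $M$. So $M$ gives $\varphi_e(0),\dots,\varphi_e(j)$ their real values and satisfies $\neg\Con_S(\bigwedge F_i)$ for $i<j$. By reflection, it satisfies $\Con_S(\bigwedge F_j)$. The only possible witness $n$ in $M$ is therefore $j$, and
\[M\models\lambda_e\iff\lambda_e\notin F_j.\]
But $M$ satisfies $F_j$ and $F_j$ settles $\lambda_e$, so $M\models\lambda_e$ if and only if $\lambda_e\in F_j$. This is a contradiction. \qed
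\end{proof}

For a system $\Gamma$ and a sentence $\lambda$, define $F_\Gamma(\lambda,s)$ as follows. Find the least $s'\ge s$ such that $\ran(\sigma_{s'})$ settles $\lambda$, and take the range of the shortest prefix of $\sigma_{s'}$ whose range settles $\lambda$. If $\Gamma$ is loopless, then this is defined for all $s$, and it has a final value $F_\Gamma(\lambda)\subseteq B_\Gamma$. By Lemma~\ref{lem:basic}(a), an $S$-consistent value is final. Hence there is $j$ such that
\begin{equation}\label{eq:settle}
F_\Gamma(\lambda,s)\text{ is $S$-inconsistent for }s<j,\qquad F_\Gamma(\lambda,s)=F_\Gamma(\lambda)\text{ for }s\ge j.
\end{equation}

\begin{lemma}\label{lem:uniform}
Suppose that $U$ reflects on $S$. There is a total computable function that sends each index of a computable loopless q-dialectical system $\Gamma$ over $S$ to a sentence $\lambda$ such that $F_\Gamma(\lambda)$ is $U$-inconsistent.
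\end{lemma}

\begin{proof}
The value $F_\Gamma(\lambda,s)$ is partial computable uniformly in $\lambda$, $s$ and the index. By the recursion theorem we compute $e$ with $\varphi_e(s)=F_\Gamma(\lambda_e,s)$ for all $s$. Take $\lambda=\lambda_e$, and apply \eqref{eq:settle} and Lemma~\ref{lem:liar}. \qed
\end{proof}

Part 1 of Theorem~\ref{thm:main} follows. For part 2, Lemma~\ref{lem:basic}(e) lets us change $H$ to $H^\bot$ or $H^\ce$ without changing the limit, and then part 1 applies. The rest of this section proves part 3, which does not use reflection.

\subsection*{An informal description of one strategy.}

Suppose that the beliefs accepted so far amount to a $U$-consistent sentence $\theta$ that implies $\Rob$, and that $\delta$ must be examined next. The danger is that $\theta\wedge\delta$ is consistent with $S$ but not with $U$. The agent would then keep $\delta$ forever.

Before $\delta$, we offer $N$ \emph{trials} $\delta\wedge h_0,\dots,\delta\wedge h_{N-1}$, followed by $\neg\delta$. The $h_k$ are incompatible sentences that we control through Lemma~\ref{lem:control}. If $U+\theta$ refutes no trial, then any trial is safe to accept. If it refutes one, say the $k$th, we make $h_k$ provable. Then $U+\theta$ proves $\neg\delta$, so $\neg\delta$ is safe to accept. Moreover $\theta$ now refutes every other trial. Only an agent who holds the $k$th trial may be trapped.

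So the agent should take up at least one trial, but should be unlikely to take up any given one. To arrange this, we put each trial at the end of a replacement chain of $m$ sentences, called \emph{probes}. We make each probe refutable, and we ensure that its refutation is found while the agent holds it. The coin of that stage then decides whether the probe is excised, which abandons the chain, or replaced by the next member. A given chain is followed to its end with probability at most $2^{-m}$. If $N$ is much larger than $2^m$, then very probably some chain is.

\subsection*{Fitting the strategies together.}

The listing is fixed in advance, while $\theta$ depends on the run. We use a finitely branching tree of possible outcomes, with one strategy for each node. All nodes of one level share a block of the listing, in which each sentence is defined by cases on the node. A strategy must also know when the run has arrived at its node. It finds such a stage by simulating all the relevant coin sequences.

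Put $M_0=1$. Given $M_n$, compute $m_n,N_n\ge1$ with
\begin{equation}\label{eq:param}
M_n\left(2^{-m_n}+(1-2^{-m_n})^{N_n}\right)\le\varepsilon\,2^{-n-1},
\end{equation}
and put $M_{n+1}=M_n(N_n+1)$. A \emph{node} is a string $\nu$ with $\nu(j)\in\{0,\dots,N_j-1\}\cup\{-\}$ for all $j<|\nu|$. There are $M_n$ nodes of length $n$.

We define $\A$ and $r$ uniformly from a number $e$. They are total whatever $\varphi_e$ does. The strategies then define a partial computable function, again uniformly in $e$. By the recursion theorem, we choose $e$ so that this function is $\varphi_e$. Its inputs are nodes $\nu$ and triples $(\nu,k,i)$, coded by distinct numbers.

\subsubsection*{The listing and the replacement function:}
Put $a_0=\Rob$. Let $\Rob_0=\Rob$ and $\Rob_{i+1}=\Rob_i\wedge\Rob$, and put $r(\Rob_i)=\Rob_{i+1}$. The rest of the listing comes in blocks. Along with them we define a string $\tau_\nu$ for each node $\nu$, starting with $\langle\Rob\rangle$ for the root. Let $\theta_\nu$ be the conjunction of $\ran(\tau_\nu)$.

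To define block $n$, write $m=m_n$ and $N=N_n$, and let $\delta_n$ be the least sentence not yet listed. For $k<N$ and $i<m$, choose sentences with the following logical equivalences:
\begin{align*}
d^n_{k,i}&\equiv\bigvee_{|\nu|=n}\bigl(\theta_\nu\wedge[\varphi_e(\nu,k,i)=1]\bigr)&&\text{(the probes),}\\
d^n_{k,m}&\equiv\delta_n\wedge\bigvee_{|\nu|=n}\bigl(\theta_\nu\wedge[\varphi_e(\nu)=k]\bigr)&&\text{(the trials),}\\
\bar\delta_n&\equiv\neg\delta_n.
\end{align*}
By conjoining tautologies, we make these sentences pairwise distinct, with codes greater than $n$, and different from $\delta_n$, from every $\Rob_i$, and from all sentences chosen or listed earlier. Block $n$ is
\[d^n_{0,0},\ d^n_{1,0},\ \dots,\ d^n_{N-1,0},\ \bar\delta_n,\ \delta_n.\]
Put $r(d^n_{k,i})=d^n_{k,i+1}$ for $i<m$. We call $d^n_{k,0},\dots,d^n_{k,m}$ \emph{chain $k$}. For $|\nu|=n$, put
\[
\tau_{\nu\cat k}=\tau_\nu\cat\ast^{k}\cat d^n_{k,m}\cat\ast^{N-k}\cat\delta_n,
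\qquad
\tau_{\nu\cat-}=\tau_\nu\cat\ast^{N}\cat\bar\delta_n\cat\ast,
\]
where $\ast^k$ is a string of $k$ blanks. Finally, put $r(a)=\Rob$ whenever $a$ is neither a probe nor one of the $\Rob_i$.

Every sentence is listed exactly once. The function $r$ is computable, because a probe of block $n$ has code greater than $n$. It is acyclic, because every orbit ends in $\Rob_0,\Rob_1,\dots$. By induction and Lemma~\ref{lem:control}(a), the sentences $\theta_\nu$ with $|\nu|=n$ are pairwise incompatible. Hence, for $|\nu|=n$ and $i<m$,
\begin{equation}\label{eq:cases}
\begin{aligned}
\theta_\nu&\vdash d^n_{k,i}\leftrightarrow[\varphi_e(\nu,k,i)=1],\\
\theta_\nu&\vdash d^n_{k,m}\leftrightarrow\bigl(\delta_n\wedge[\varphi_e(\nu)=k]\bigr).
\end{aligned}
\end{equation}

Let $(\sigma^c_s)$ be the run of $(\A,H_c,r)$. The string $\sigma^c_s$ depends only on the first $s$ bits of $c$. Since $\Rob$ is $S$-consistent, it stays in position $0$. A later occurrence of $\Rob$ changes the range of no prefix, and so behaves exactly like a blank. \emph{We write such an occurrence as $\ast$.}

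\subsubsection*{The strategy for a node $\nu$ of length $n$:}
The strategy receives from its parent a clopen set $C_\nu\subseteq2^\nat$, and does nothing until then. The root receives $2^\nat$. Again write $m=m_n$ and $N=N_n$.

\smallskip
\textbf{Step 1}: Search for a stage $T_\nu$ such that $\tau_\nu\preceq\sigma^c_{T_\nu}$ for all $c\in C_\nu$, and such that $T_\nu$ exceeds every stage defined in Step 2 by a proper prefix of $\nu$.

\emph{Comment}: For a given stage, this condition is decidable.

\smallskip
\textbf{Step 2}: Go through the pairs $(k,i)$ with $k<N$ and $i<m$ in lexicographic order. Let $s^-$ be the stage defined for the preceding pair, or $T_\nu$ for the first pair. Let $D=\ran(\tau_\nu)\cup\{d^n_{k,i}\}$.
\begin{itemize}
\item If $t(D)\le s^-+1$, set $\varphi_e(\nu,k,i)=1$ and stop the strategy.
\item Otherwise set $\varphi_e(\nu,k,i)=0$, search for $t(D)$, and put $s_\nu(k,i)=t(D)$.
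\end{itemize}

\emph{Comment}: The first alternative would make the probe provable from $\theta_\nu$. This is what prevents the clock from refuting the probe too early.

\smallskip
\textbf{Step 3}: Say that $k$ \emph{survives} in $c$ at $\nu$ if $c(s_\nu(k,i))=1$ for all $i<m$. For each $k<N$, let $C_{\nu\cat k}$ be the set of $c\in C_\nu$ in which $k$ is the least survivor.

\smallskip
\textbf{Step 4}: Search for $k<N$ such that $U\vdash\neg(\theta_\nu\wedge\delta_n\wedge[\varphi_e(\nu)=k])$. If $k_\nu$ is the first one found, set $\varphi_e(\nu)=k_\nu$, and let $C_{\nu\cat-}$ be the set of $c\in C_\nu$ in which $k_\nu$ does not survive.

\medskip
\noindent\textbf{Verification:}
We define the \emph{live} nodes by induction. The root is live. If $\nu$ is live and finds $k_\nu$, then its only live child is $\nu\cat-$. If $\nu$ is live and never finds $k_\nu$, then its live children are the $\nu\cat k$. The following three lemmas are proved in Appendix~\ref{app}.

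\begin{lemma}\label{lem:probes}
Suppose that $|\nu|=n$, that $\theta_\nu$ is $U$-consistent, and that $\nu$ completes Step 1. Then $\nu$ completes Steps 2 and 3, and $\theta_\nu$ refutes every probe of block $n$. Each stage $s_\nu(k,i)$ exceeds the preceding one, or $T_\nu$ in the case of the first, by at least $2$.
\end{lemma}

\begin{lemma}\label{lem:trials}
Let $\nu$ be as in Lemma~\ref{lem:probes}. If $\nu$ never finds $k_\nu$, then every $\theta_{\nu\cat k}$ is $U$-consistent. If it finds $k_\nu$, then $\theta_{\nu\cat-}$ is $U$-consistent, and $\theta_\nu$ refutes the trial of chain $k$ for every $k\ne k_\nu$.
\end{lemma}

\begin{lemma}\label{lem:live}
If $\nu$ is live, then $\theta_\nu$ is $U$-consistent and $\nu$ completes Step 1.
\end{lemma}

Call $c$ \emph{bad at $\nu$} if $\nu$ completes Step 3 and either no $k$ survives in $c$ at $\nu$, or $\nu$ finds $k_\nu$ and $k_\nu$ survives. The stages $s_\nu(k,i)$ are distinct. So the $N_n$ survival events at a node of length $n$ are independent, each with probability $2^{-m_n}$. By \eqref{eq:param}, the probability that $c$ is bad at some node is at most $\varepsilon$.

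Suppose that $c$ is bad at no node. If $\nu$ is live and $c\in C_\nu$, then $\nu$ completes Step 3 by Lemmas~\ref{lem:probes} and~\ref{lem:live}, and $c\in C_{\nu'}$ for some live child $\nu'$. So there are live nodes $\nu$ of every length with $c\in C_\nu$. For each of them, $\tau_\nu$ has $U$-consistent range and is a prefix of $\sigma^c_s$ for all $s\ge T_\nu$. Hence $(\A,H_c,r)$ is loopless, and every finite subset of its limiting belief set is $U$-consistent. This proves Theorem~\ref{thm:main}. \qed

\begin{remark}
Probability $1$ cannot be attained. For any computable $\A$ and $r$, the sequence $c=000\cdots$ gives a computable system that always excises, and is therefore loopless. By Lemma~\ref{lem:uniform}, at some stage $s$ its run has a prefix whose range is $S$-consistent and $U$-inconsistent. Every $c$ that begins with $s$ zeros keeps this prefix forever.
\end{remark}

\section{The Oracles That Reach a Theory}\label{sec:oracle}

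We now let the whole system use an oracle. A total function $g$ is \emph{diagonally noncomputable} (DNC) if $g(e)\ne\varphi_e(e)$ for all $e$. Counterexamples lead to a variant in which the place of disagreement may be postponed finitely often.

\begin{definition}
A total function $b$ is \emph{approximable from below} if the relation $u<b(e)$ is c.e. A total function $g$ of two variables is \emph{DNC with delay} if there is such a $b$ with $g(e,b(e))\ne\varphi_e(b(e))$ for all $e$.
\end{definition}

A coinfinite c.e.\ set $P$ is \emph{promptly simple} if there are a computable enumeration $(P_s)$ and a computable function $\pi$ such that every infinite $W_i$ receives, at some stage $s$, an element of $P_{\pi(s)}$. We use two classical facts about a c.e.\ set $X$ with a computable enumeration $(X_s)$.
\begin{itemize}
\item $X$ computes a DNC function if and only if it is Turing complete. This is Arslanov's criterion; see \cite{DH}.
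\item The degree of $X$ contains a promptly simple set if and only if $X$ \emph{permits promptly}. This means that there is a computable $\pi$ with $\pi(s)\ge s$ such that every infinite $W_i$ receives, at some stage $s$, an element $x$ for which $X_s$ and $X_{\pi(s)}$ differ below $x$. See \cite{AJSS} and \cite[Chapter XIII]{Soare}.
\end{itemize}

\begin{theorem}\label{thm:oracle}
Let $S$ and $U$ be as in Theorem~\ref{thm:main}. All systems below are over $S$.
\begin{enumerate}
\item A set $X$ computes a d-dialectical system that reaches $U$ if and only if it computes a DNC function.
\item For $X\le_T\emptyset'$, the following are equivalent:
\begin{enumerate}
\item $X$ computes a p-dialectical system that reaches $U$;
\item $X$ computes a q-dialectical system that reaches $U$;
\item $X$ computes a function that is DNC with delay.
\end{enumerate}
\item A c.e.\ set satisfies the conditions in part 1 if and only if it is Turing complete. It satisfies those in part 2 if and only if it has promptly simple degree.
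\end{enumerate}
\end{theorem}

In the proof, $\delta_0,\delta_1,\dots$ is a fixed computable list of all sentences.

\subsection*{Proof of part 1.}

Suppose that $\Gamma$ is an $X$-computable d-dialectical system that reaches $U$. Given $i$, we compute an index for the following, possibly partial, system $\Gamma_i$. Its listing waits for $\varphi_i(i)$ to converge to a finite list of distinct sentences, copies that list, and continues with the remaining sentences in order. Its operator is $H^\bot$, and its replacement function is $a\mapsto a\wedge a$. Let $\lambda$ be the sentence that Lemma~\ref{lem:uniform} assigns to this index. Let $g(i)$ be the shortest initial segment of the listing of $\Gamma$ that contains both $\lambda$ and $\neg\lambda$. Then $g\le_TX$.

Suppose that $g(i)=\varphi_i(i)$. Then $\Gamma_i$ is a computable loopless system. By the description in the proof of Lemma~\ref{lem:basic}(e), the limits of $\Gamma_i$ and $\Gamma$ agree on this initial segment. So $F_{\Gamma_i}(\lambda)\subseteq B_\Gamma$. This is impossible, since $F_{\Gamma_i}(\lambda)$ is $U$-inconsistent. Thus $g$ is DNC.

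Conversely, let $g\le_TX$ be DNC. Given a sentence $\chi$, use the recursion theorem to compute $e$ such that $\varphi_e(e)$ is the first $k$ found with $U\vdash\neg(\chi\wedge[\varphi_e(e)=k])$. Put
\[\chi^+=\chi\wedge[\varphi_e(e)=g(e)].\]
If $\varphi_e(e)$ diverges, then $\chi^+$ is $U$-consistent. If it converges, then Lemma~\ref{lem:control} gives $U\vdash\neg\chi$ and $\Rob\vdash\neg\chi^+$. Therefore $\chi^+$ is $U$-consistent when $\chi$ is, and is refuted by $\Rob$ otherwise.

Begin the listing with $\Rob$. At step $n$, consider each conjunction $\theta$ of the sentences listed before this step, in which every sentence is taken either plain or negated. For each such $\theta$, list $(\theta\wedge\delta_n)^+$ and then $(\theta\wedge\neg\delta_n)^+$. After all of these, list $\delta_n$. Repeated occurrences do not affect which sentences a d-dialectical system accepts, so we may delete them. Use $H^\bot$ and any computable acyclic $r$.

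Let $F$ be the set of sentences finally accepted from those listed before step $n$. Then $\Rob\in F$, and we assume inductively that $F$ is $U$-consistent. Each earlier sentence is in $F$ or is refuted by $S\cup F$. So $F$ is equivalent over $S$ to one of the conjunctions $\theta$, and the sentences built from the other conjunctions are rejected.

If $\theta\wedge\delta_n$ is $U$-consistent, then step $n$ accepts exactly $(\theta\wedge\delta_n)^+$ and $\delta_n$. Otherwise $\Rob$ refutes $(\theta\wedge\delta_n)^+$, the sentence $\theta\wedge\neg\delta_n$ is $U$-consistent, and step $n$ accepts exactly $(\theta\wedge\neg\delta_n)^+$. In both cases the accepted set remains $U$-consistent. So the system reaches $U$. \qed

\subsection*{Proof of part 2.}

That (a) implies (b) is immediate.

\subsubsection*{From (b) to (c):}
Let $\Gamma$ be $X$-computable and reach $U$. Put $g(e,s)=F_\Gamma(\lambda_e,s)$, and let $j(e)$ be the number $j$ in \eqref{eq:settle} for $\lambda_e$. Since $X\le_T\emptyset'$, we have $j\le_T\emptyset'$. Let $f(e)$ be the largest value taken by a computable approximation to $j(e)$. Then $f\ge j$, and $f$ is approximable from below.

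Let $b(e)$ be the least $s$ for which the following c.e.\ condition fails: $s<f(e)$ and $\varphi_e(s)$ converges to an $S$-inconsistent finite set of sentences. Then $b\le f$, and $b$ is approximable from below.

Suppose that $g(e,b(e))=\varphi_e(b(e))=F$. Then $F$ is $S$-consistent. This follows from the definition of $b$ if $b(e)<f(e)$, and from \eqref{eq:settle} if $b(e)=f(e)$. By \eqref{eq:settle}, $F\subseteq B_\Gamma$. But $F$ settles $\lambda_e$, so it is $U$-inconsistent by Lemma~\ref{lem:liar}. This contradiction shows that $g$ is DNC with delay.

\subsubsection*{From (c) to (a):}
Let $g\le_TX$ be DNC with delay, as witnessed by $b$. Given sentences $\theta$ and $\delta$, use the recursion theorem twice to compute indices $i$ and $e$ with the following behavior, where $y_u$ is the sentence $[\varphi_i(u)=1]$.
\begin{itemize}
\item $\varphi_i(u)$ waits for $u<b(e)$ to be enumerated or for a proof of $\neg(\theta\wedge y_u)$ in $U$. It returns $0$ if the former comes first, and $1$ if the latter does.
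\item $\varphi_e(u)$ is the first $k$ found with $U\vdash\neg(\theta\wedge y_u\wedge\delta\wedge[\varphi_e(u)=k])$.
\end{itemize}
The definition of $y_u$ follows Shepherdson's method of representing a c.e.\ set in a consistent theory \cite{Shepherdson}. Put
\begin{align*}
\gamma(\theta,\delta,2u)&=\theta\wedge y_u\wedge\delta\wedge[\varphi_e(u)=g(e,u)],\\
\gamma(\theta,\delta,2u+1)&=\theta\wedge y_u\wedge\neg\delta.
\end{align*}
Then $\gamma$ is total and $X$-computable.

We claim that if $\theta$ is $U$-consistent and implies $\Rob$, then some $\gamma(\theta,\delta,j)$ is $S$-consistent, and the first such sentence is $U$-consistent. First, $\varphi_i(u)$ is never $1$, since that would give $\Rob\vdash y_u$ and hence $U\vdash\neg\theta$. So for $u<b(e)$ we have $\varphi_i(u)=0$, and both sentences belonging to $u$ are inconsistent. For $u=b(e)$ the computation $\varphi_i(u)$ diverges, so $\theta\wedge y_u$ is $U$-consistent. If $\varphi_e(u)$ diverges, then $\gamma(\theta,\delta,2u)$ is $U$-consistent. If it converges, its value differs from $g(e,u)$, so $\gamma(\theta,\delta,2u)$ is inconsistent. In that case $U\vdash\theta\wedge y_u\to\neg\delta$, so $\gamma(\theta,\delta,2u+1)$ is $U$-consistent. This proves the claim.

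Let $\theta_0=\Rob$, and let $\theta_{n+1}$ be the first $S$-consistent $\gamma(\theta_n,\delta_n,j)$. Each $\theta_{n+1}$ is $U$-consistent, implies $\theta_n$, and decides $\delta_n$. So the $\theta_n$ axiomatize a completion $V$ of $U$.

We approximate the $\theta_n$ computably in $X$. Put $\theta_{0,s}=\Rob$ and $\theta_{n+1,s}=\gamma(\theta_{n,s},\delta_n,j)$, where $j\le s$ is least with $t(\{\gamma(\theta_{n,s},\delta_n,j)\})>s$, and $j=s$ if there is none. By induction on $n$, each $\theta_{n,s}$ is either $S$-inconsistent or equal to $\theta_n$, and it equals $\theta_n$ for all large $s$.

Let $\eta_{n,s}$ be the conjunction of $\theta_{n,s}$ with a tautology from which $n$ and $s$ can be read off. The set $E$ of all $\eta_{n,s}$ is $X$-computable. Put $r(\eta_{n,s})=\eta_{n,s+1}$, and $r(a)=\eta_{0,0}$ for $a\notin E$. Use $H^\ce$ and the listing
\[\eta_{1,0},\ \delta_0,\ \eta_{2,0},\ \delta_1,\ \dots\]
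with repetitions deleted. This is an $X$-computable p-dialectical system.

We show by induction that each position settles on a member of $V$. A position that starts with some $\eta_{n,s}$ passes through finitely many $S$-inconsistent sentences and stops at a sentence equivalent to $\theta_n$. A position that starts with $\delta_n\notin E$ comes after one that starts with $\eta_{n+1,0}$, so the earlier entries decide $\delta_n$ as $V$ does. It therefore keeps $\delta_n$ if $\delta_n\in V$, and otherwise settles on $\eta_{0,0}\in V$. So the system is loopless, and by Lemma~\ref{lem:basic}(d) its limiting belief set is $V$. \qed

\subsection*{Proof of part 3.}

The first assertion follows from part 1 and Arslanov's criterion. For the second, we show that a c.e.\ set $X$ satisfies (c) exactly when it has promptly simple degree.

Suppose that $P\le_TX$ is promptly simple, with function $\pi$. Let $g(e,u)$ be the least $x\ge u$ outside $P$. Compute $v(e)$ so that $W_{v(e)}$ is the range of $\varphi_e$. Say that $u$ is \emph{passed} for $e$ if $\varphi_e(u)$ converges to some $x\ge u$ and $x\notin P_{\pi(s)}$, where $s$ is the stage at which $x$ enters $W_{v(e)}$. This is a c.e.\ condition. If every $u$ were passed, then $W_{v(e)}$ would be an infinite set violating prompt simplicity. Let $b(e)$ be the least $u$ that is not passed. Then $b$ is approximable from below, and $\varphi_e(b(e))$ diverges, is less than $b(e)$, or belongs to $P$. In each case it differs from $g(e,b(e))$.

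Conversely, suppose that $g=\Phi^X$ is DNC with delay, as witnessed by $b$. For each $i$ we run a procedure that defines $\varphi_e(0),\varphi_e(1),\dots$ in turn, where $e=e(i)$ is given by the recursion theorem. Let $u$ be the least input not yet treated. The procedure waits for a later stage $s$ at which $W_i$ receives an element $x$ such that $\Phi^{X_s}(e,u)$ converges within $s$ steps and queries only numbers below $x$. It sets $\varphi_e(u)$ to this value. It then searches for $s'\ge s$ at which one of the following holds.
\begin{itemize}
\item $X_{s'}$ and $X_s$ differ below $x$. In this case the procedure stops.
\item $u<b(e)$ has been enumerated. In this case it goes on to $u+1$.
\end{itemize}

Throughout the procedure we have $u\le b(e)$. Every search ends. Indeed, if $X_s$ is correct below $x$, then $\varphi_e(u)=g(e,u)$, so $u\ne b(e)$ and hence $u<b(e)$.

Under the standard enumeration, only sets $W_i$ with $i<s$ receive elements at stage $s$. So we can compute a number $\pi(s)\ge s$ that bounds all the $s'$ found by searches begun at stage $s$. If $W_i$ is infinite, then every wait ends, because $\Phi^X$ is total. The procedure cannot go beyond $u=b(e)$, so it stops. Thus $X$ permits promptly. \qed

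\section{Discussion}\label{sec:discussion}

Dialectical systems escape the first incompleteness theorem, since they converge to complete consistent theories. Theorem~\ref{thm:main} exhibits a different limit. A computable agent over $S$ never arrives at a theory that contains $\PA$ and local reflection for $S$. In particular, no computable ranking of all sentences and no computable replacement rule lead from logic to the whole induction scheme.

Andrews and San Mauro argue that contradiction and counterexample play complementary roles. Theorem~\ref{thm:main} gives an instance in classical logic, with $\PA$ or $\ZF$ as the goal. An agent with one kind of response has a limit that is independent of when refutations are found. An agent with both is sensitive to that timing, and can use it to reach a theory that no computable system reaches. Two qualifications apply. The listing in part 3 is designed for the given theory $U$ and the given clock. Also, the separation concerns agents whose own method is deterministic. If the listing itself may be random, contradictions suffice by Theorem~\ref{thm:oracle}: drawing each $g(e)$ uniformly from at least $2^{e+1}/\varepsilon$ values gives a DNC function with probability at least $1-\varepsilon$.

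Theorem~\ref{thm:oracle} measures the advantage of counterexample over contradiction. The promptly simple degrees are the nonzero c.e.\ degrees that are not half of a minimal pair \cite{AJSS}. They include some low degrees and omit some nonzero ones \cite{Soare}. So a low c.e.\ oracle can be enough for an agent that replaces its beliefs, while an agent that only discards them needs a complete one.

Two questions remain. Which oracles not below $\emptyset'$ compute a p-dialectical system that reaches $U$? And for which pairs $S\subseteq U$, when $U$ does not reflect on $S$, does some computable system over $S$ reach $U$?

\appendix

\section{Details for the Verification of Theorem~\ref{thm:main}}\label{app}

Here $\nu$ is a node of length $n$. We write $m$, $N$, $d_{k,i}$ and $s(k,i)$ for $m_n$, $N_n$, $d^n_{k,i}$ and $s_\nu(k,i)$. Recall that $\theta_\nu$ implies $\Rob$.

\subsection*{Proof of Lemma~\ref{lem:probes}.}

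Consider the pair $(k,i)$ in Step 2. Suppose that the strategy takes the first alternative. Then $t(D)$ is finite and $\varphi_e(\nu,k,i)=1$. By Lemma~\ref{lem:control} and \eqref{eq:cases}, $\theta_\nu$ proves $d_{k,i}$. So $D$ is $S$-consistent and $t(D)=\infty$, a contradiction.

Hence the strategy takes the second alternative, which means that $t(D)\ge s^-+2$ and $\varphi_e(\nu,k,i)=0$. Now $\theta_\nu$ refutes $d_{k,i}$. So $t(D)$ is finite, and the search for it ends. Step 3 involves no search. \qed

\subsection*{Proof of Lemma~\ref{lem:trials}.}

By Lemma~\ref{lem:probes}, the strategy gets to Step 4. By \eqref{eq:cases}, $\theta_{\nu\cat k}$ is equivalent to $\theta_\nu\wedge\delta_n\wedge[\varphi_e(\nu)=k]$. If the search in Step 4 never ends, then each of these sentences is $U$-consistent.

If the search finds $k_\nu$, then $\Rob\vdash[\varphi_e(\nu)=k_\nu]$, and so $U\vdash\theta_\nu\to\neg\delta_n$. Since $\theta_{\nu\cat-}$ is equivalent to $\theta_\nu\wedge\neg\delta_n$, it is $U$-consistent. For $k\ne k_\nu$ we have $\Rob\vdash\neg[\varphi_e(\nu)=k]$, so $\theta_\nu$ refutes $d_{k,m}$ by \eqref{eq:cases}. \qed

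\subsection*{Proof of Lemma~\ref{lem:live}.}

We use induction on the length of the node. The claim holds at the root, because $\Rob\in U$ and $\sigma^c_1=\langle\Rob\rangle$ for all $c$.

Suppose that it holds for a live node $\nu$, and let $\nu'$ be a live child. By Lemmas~\ref{lem:probes} and~\ref{lem:trials}, $C_{\nu'}$ is defined and $\theta_{\nu'}$ is $U$-consistent. The sets $\{c:\tau_{\nu'}\preceq\sigma^c_s\}$ are clopen, and they increase with $s$ by Lemma~\ref{lem:basic}(a). If they cover the compact set $C_{\nu'}$, then all but finitely many of them contain it, and Step 1 ends. So fix $c\in C_{\nu'}$. It suffices to show that $\tau_{\nu'}$ is eventually a prefix of the run.

We use two observations. First, $c\in C_\nu$. So by Lemma~\ref{lem:basic}(b,c), the probe $d_{0,0}$ is in place after $\tau_\nu$ by stage $T_\nu+1$, and it stays until stage $s(0,0)\ge T_\nu+2$.

Second, the string $\tau_\nu\cat\ast^j$ has the same range as $\tau_\nu$. So Lemma~\ref{lem:basic}(c) and the definition of $H_c$ give the following.
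\begin{quote}
$(\dagger)$ A probe $d_{j,i}$ placed directly after $\tau_\nu\cat\ast^j$ is eventually removed. If it is in place by stage $s(j,i)$, it is removed at that stage, by replacement if $c(s(j,i))=1$ and by excision otherwise. If it is placed later, it is excised.
\end{quote}

\emph{Case 1: $\nu'=\nu\cat k$.} Then $k$ is the least survivor in $c$. Suppose that $d_{j,i}$ is removed at stage $s(j,i)$. If it is replaced, then $d_{j,i+1}$ is in place at stage $s(j,i)+1$. If it is excised, then the next sentence of the listing is in place at stage $s(j,i)+2$. By the first observation and the spacing in Lemma~\ref{lem:probes}, it follows inductively that each probe met before the first trial is in place by its own stage. By $(\dagger)$, chains $0,\dots,k-1$ end in excision, and chain $k$ is followed to $d_{k,m}$.

This trial stays, because $\theta_{\nu'}$ is $S$-consistent. Together with $\theta_\nu$, it refutes every member of every later chain, and it refutes $\bar\delta_n$. Each of these positions therefore ends in excision or in replacement by $\Rob$, and so holds $\ast$. Finally $\delta_n$ stays, because $d_{k,m}$ implies it. The result is $\tau_{\nu'}$.

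\smallskip
\emph{Case 2: $\nu'=\nu\cat-$.} Then $k_\nu$ does not survive in $c$. We show by induction on $j$ that the position of chain $j$ settles on $\ast$. If $j\ne k_\nu$, then $\theta_\nu$ refutes every member of the chain, and the claim follows. If $j=k_\nu$, then $c(s(j,i))=0$ for some $i<m$. By $(\dagger)$, the chain ends in excision at or before $d_{j,i}$.

Next, $\bar\delta_n$ stays, because $\theta_{\nu'}$ is $S$-consistent. The following entry $\delta_n$ is therefore removed, and we must check that it leaves a blank. This is clear if $r(\delta_n)=\Rob$. The sentence $\delta_n$ is not one of the $\Rob_i$, since $\neg\delta_n$ is $U$-consistent.

The remaining possibility is that $\delta_n$ is a probe $d^{\ell}_{j,i}$ of an earlier block. Let $\mu$ be the prefix of $\nu$ of length $\ell$. Then
\[t\bigl(\ran(\tau_\nu)\cup\{\bar\delta_n,\delta_n\}\bigr)\le t\bigl(\ran(\tau_\mu)\cup\{d^\ell_{j,i}\}\bigr)=s_\mu(j,i)<T_\nu.\]
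By the first observation, $\delta_n$ is placed after $\tau_\nu\cat\ast^N\cat\bar\delta_n$ only after stage $T_\nu$. By then the contradiction has been reported, so $\delta_n$ is excised. The result is again $\tau_{\nu'}$. \qed

\end{document}
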